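# Pac-learning Recursive Logic Programs: Two Clauses Are as Hard as Any Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen showed that constant-depth determinate logic programs are cryptographically hard to learn when the number of clauses or of recursive calls is unbounded. When both are bounded, he obtained only a reduction from DNF. We show that two clauses of depth one and arity two suffice for cryptographic hardness. Two linear recursive clauses are prediction-equivalent to nondeterministic branching programs. With one more recursive call they are equivalent to arbitrary boolean circuits, and so are hard to learn if any one-way function exists. Matching upper bounds classify every pattern of clauses and recursive calls. We also prove an optimal quantitative bound. If some one-way function is exponentially hard, then learning two-clause programs with $t$ literals over a database of size $n$ takes time $n^{\Theta(t)}$.

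## 1. Introduction

A system for *inductive logic programming* receives labeled examples and a database of background facts, and looks for a logic program that explains the labels. Many of the intended targets are recursive, and many consist of two short clauses. This paper determines how hard such targets are in Valiant's (1984) model, when the learner may use any efficiently evaluable hypothesis.

Cohen (1995a) proved that one constant-depth determinate clause with a bounded number of closed recursive calls is learnable. He then proved cryptographic hardness for three extensions: unboundedly many linear recursive clauses, one clause with unboundedly many calls, and one linear recursive clause of locality three (Cohen, 1995b). For two determinate clauses he gave reductions from DNF. Learning DNF has since been proved hard under several specific assumptions, most recently a subexponential form of learning with errors (Vardi, 2026). It is not known to be hard under the factoring assumption, or under the existence of one-way functions.

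We avoid DNF altogether, and obtain three improvements.

- **Two clauses suffice.** Under Cohen's assumptions, two linear recursive clauses are hard to learn, as is a binary recursive clause with a base clause. A binary and a linear recursive clause together are as hard as all circuits. Each result holds even if the learner is told one of the two clauses.
- **The classification is complete.** Every pattern of clauses and calls is prediction-equivalent to monomials, DNF, nondeterministic branching programs or circuits, and we determine which. For a single local clause, hardness begins at locality two.
- **Exhaustive search is optimal.** Given any exponentially hard one-way function, learning two-clause programs with $t$ literals requires time $n^{\Omega(t)}$. This holds for all $t$ from a constant up to a fixed power of $n$.

Section 2 gives definitions. Section 3 contains the hardness reductions, and Section 4 the upper bounds and the classification. Section 5 treats short programs. We close with related work and a summary.

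## 2. Background

We work in the framework of Cohen (1995b). Logarithms are to base two.

### 2.1 Logic Programs

Clauses are definite, have ordered bodies, and contain no function symbols or constants. A *program* is a nonempty finite set of clauses with a common head predicate $p$. Its *length* is its total number of body literals.

A *database* $DB$ is a finite set of ground facts. An *instance* is a pair $(f,D)$, where $f$ is a ground $p$-atom and the *description* $D$ is another finite set of ground facts. A program $P$ *covers* the instance if $DB\wedge D\wedge P\vdash f$. Both $DB$ and $D$ may contain facts about $p$.

A variable of a body literal is an *input* if it occurs in the head or in an earlier literal, and an *output* otherwise. The *mode* of a literal records its predicate and marks each argument as input ($+$) or output ($-$). A *declaration* $Dec$ specifies $p$, its arity, and the modes allowed in bodies.

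A body literal with predicate $p$ is *recursive*. Throughout, recursion is *closed*: recursive literals have no outputs. A clause with no recursive literal is a *base clause*, one with one is *linear*, and one with two is *binary*.

Head variables have *depth* zero. An output variable has depth one more than the deepest input of its literal, or depth one if there is no input. The depth of a clause is the largest depth of its variables.

All facts come from a fixed set $\mathcal F$. A declaration is *determinate* if, for each of its modes, the inputs of a fact in $\mathcal F$ determine the outputs. Our upper bounds hold for every $\mathcal F$. In the lower bounds, $\mathcal F$ consists of the facts used in the constructions. Different constructions use disjoint sets of constants, so determinacy can be checked for each one separately.

A *shape* is a nonempty nonincreasing sequence $\sigma=(k_1,k_2,\dots)$, finite or infinite, with entries in $\{0,1,2,\dots,\infty\}$. A program has shape $\sigma$ if its clauses can be assigned to distinct positions so that the clause in position $i$ has at most $k_i$ recursive literals. Given constants $d$ and $a$, let $\mathrm{Det}[\sigma]$ be the family of programs of shape $\sigma$ and depth at most $d$ over determinate declarations, with all predicates (including $p$) of arity at most $a$. Cohen's cryptographic results concern the shapes $(1,1,1,\dots)$ and $(\infty)$.

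Variables outside the head are *free*. Among the literals containing free variables, join two if they share a free variable. The connected components are the *locales*, and the *locality* of a clause is the largest size of a locale. Let $\mathrm{Local}_L[k]$ be the family of single clauses with locality at most $L$, arity at most $a$, and at most $k$ recursive literals. These clauses need not be determinate.

### 2.2 A Model of Learnability

One parameter $n$ bounds the numbers of facts in $DB$ and $D$, the number of modes, and the length and number of clauses of the target. Encodings have length polynomial in $n$.

A learner is given $DB$, $Dec$, $n$, $\epsilon$, $\delta$, and independent labeled examples from an arbitrary distribution. With probability at least $1-\delta$ it must return a hypothesis of error at most $\epsilon$. A family is *predictable* if a single learner does this for all its members, with training and evaluation time polynomial in $n$, $1/\epsilon$ and $1/\delta$.

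### 2.3 Prediction-Preserving Reducibilities

Following Pitt and Warmuth (1990), we write $\mathcal A\trianglelefteq\mathcal B$ if there are a polynomial-time *instance mapping* and a polynomially bounded *concept mapping* from $\mathcal A$ to $\mathcal B$ that together preserve labels. The database, declaration and size bound for $\mathcal B$ must be computable in polynomial time from those for $\mathcal A$. We also allow a reduction to complement all labels, since a learner can undo this. We write $\equiv$ for reducibility in both directions.

We compare programs with the boolean languages MONOMIAL, DNF, NBP and CIRCUIT. A *nondeterministic branching program* (NBP) is a directed graph with a start vertex and a target vertex, whose edges are labeled by boolean literals or by 1. It accepts if some path from start to target has only true labels. Series and parallel composition turn any formula into an NBP of linear size, so we may also label edges by formulas.

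**Theorem 1 (known results)**

1. *If $\mathcal A\trianglelefteq\mathcal B$ and $\mathcal B$ is predictable, so is $\mathcal A$. Every language that can be evaluated in polynomial time reduces to CIRCUIT* (Pitt & Warmuth, 1990).
2. *MONOMIAL is predictable* (Valiant, 1984).
3. *If boolean formulas are predictable, then inverting RSA, deciding quadratic residuosity and factoring Blum integers can all be done in probabilistic polynomial time* (Kearns & Valiant, 1994). *The same therefore holds for NBP.*
4. *If one-way functions exist, CIRCUIT is not predictable* (Goldreich, Goldwasser, & Micali, 1986; Håstad, Impagliazzo, Levin, & Luby, 1999).

By *the number-theoretic assumption* we mean that at least one of the problems in part 3 is hard. This is the assumption used by Cohen.

## 3. Cryptographic Limitations on Learning One or Two Clauses

All programs in this section have depth one and arity two, so the results hold for every $d\ge1$ and $a\ge2$.

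### 3.1 Hiding a Key in One Conjunction

A *network* computes a boolean function $g(w,x)$ of a *key* $w$ and an *input* $x$. It is an acyclic graph with a root $\rho$, whose value is $g(w,x)$. Its vertices are of the following kinds:

- the sinks $\top$ and $\bot$, with values 1 and 0;
- *guards*, where a guard $v$ has one successor $u$ and a literal $\lambda_v$ on a bit of $w$ or $x$, and has value $\lambda_v\wedge\mathrm{value}(u)$;
- OR and AND vertices, each with an ordered pair of successors.

A network is *disjunctive* if it has no AND vertex. Any circuit becomes a network of linear size: push negations to the inputs, and replace each literal by a guard with successor $\top$.

**Lemma 2** *Given $n$, one can construct in polynomial time a network $g$ such that every circuit of size at most $n$ on $n$ variables equals $g(w,\cdot)$ for some $w$. The same holds for NBPs, with $g$ disjunctive.*

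**Proof:** For circuits, convert a universal circuit. For an NBP, number the vertices $1,\dots,n$, with start 1 and target $n$. Let the key bit $w_{ij\lambda}$ say whether there is an edge from $i$ to $j$ labeled $\lambda$. Put $\mathrm{reach}(n,h)=\top$. For $i\ne n$, put $\mathrm{reach}(i,0)=\bot$ and

$$\mathrm{reach}(i,h)=\bigvee_{j,\lambda}\big(w_{ij\lambda}\wedge\lambda\wedge\mathrm{reach}(j,h-1)\big).$$

Each disjunct is a chain of at most two guards. The root is $\mathrm{reach}(1,n)$. ∎

The learner will know the network, and only the key will be hidden. Split $w$ into $q$ blocks $w_1,\dots,w_q$ of $\ell$ bits each. We take $\ell=1$ until Section 5. Given a labeling $\mu$ of the vertices by boolean literals and constants, define facts as follows.

- For each $j\le q$, each $b\in\{0,1\}^\ell$ and each vertex $v$, the database contains $key_{j,b}(v)$, unless $\mu(v)$ is a literal on block $j$ that is false when $w_j=b$.
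- For each vertex $v$, the description $D_x$ contains $ok(v)$, unless $\mu(v)$ is 0 or is an input literal that is false under $x$.

Let

$$K_w(Y)\;=\;ok(Y)\wedge key_{1,w_1}(Y)\wedge\dots\wedge key_{q,w_q}(Y).$$

At a vertex $v$, only the conjunct responsible for $\mu(v)$ can fail. Therefore

$$K_w(v)\text{ holds in }DB\cup D_x\quad\text{iff}\quad\mu(v)\text{ is true under }(w,x).\tag{1}$$

Unless stated otherwise, the instance mapping is $x\mapsto(p(\rho),D_x)$. The declaration gives each unary predicate the mode $(+)$ and each binary predicate the mode $(+,-)$. The *standard labeling* has $\mu(v)=\lambda_v$ on guards and $\mu(v)=1$ elsewhere.

### 3.2 Two Recursive Clauses

**Theorem 3** $\mathrm{CIRCUIT}\trianglelefteq\mathrm{Det}[(2,1)]$ *and* $\mathrm{NBP}\trianglelefteq\mathrm{Det}[(1,1)]$. *Hence the first family is not predictable if one-way functions exist, and the second is not predictable under the number-theoretic assumption.*

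**Proof:** Take a network with the standard labeling. Add to the database the fact $p(\top)$ and the following arcs.

| Vertex $v$ | Facts |
|---|---|
| guard with successor $u$ | $next(v,u)$ |
| OR of $u,u'$ | $next(v,u),\ left(v,u'),\ right(v,u')$ |
| AND of $u,u'$ | $left(v,u),\ right(v,u')$ |

Each binary predicate is a partial function, so the declaration is determinate. Consider the clauses

$$\begin{aligned}
C_w:&\quad p(Y)\leftarrow K_w(Y)\wedge next(Y,Z)\wedge p(Z),\\
R_1:&\quad p(Y)\leftarrow left(Y,Z)\wedge p(Z),\\
R_2:&\quad p(Y)\leftarrow left(Y,Z)\wedge right(Y,Z')\wedge p(Z)\wedge p(Z').
\end{aligned}$$

We show by induction from the sinks that $\{C_w,R_2\}$ derives $p(v)$ iff $v$ has value 1.

- The atom $p(\top)$ is a fact, and no clause applies at $\bot$.
- At a guard only $C_w$ can apply. By (1), it succeeds iff $\lambda_v$ is true and $p(u)$ is derivable.
- At an OR vertex $K_w$ holds. So $C_w$ succeeds iff $p(u)$ is derivable, and $R_2$ succeeds iff $p(u')$ is.
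- At an AND vertex only $R_2$ applies. It succeeds iff both $p(u)$ and $p(u')$ are derivable.

Thus the program covers $(p(\rho),D_x)$ iff $g(w,x)=1$. In a disjunctive network $left$ and $right$ coincide, so $R_1$ can replace $R_2$. The database, declaration and instance mapping have polynomial size and do not depend on $w$. Lemma 2 now gives both reductions. ∎

### 3.3 A Binary Recursive Clause Plus a Base Clause

The next family is learnable with an oracle that recognizes base cases (Cohen, 1995a). Without the oracle it is hard, even when the recursive clause is known.

**Theorem 4** $\mathrm{NBP}\trianglelefteq\mathrm{Det}[(2,0)]$. *Hence this family is not predictable under the number-theoretic assumption.*

**Proof:** Take a disjunctive network. Put $\mu(v)=\neg\lambda_v$ on guards, $\mu(\bot)=1$, and $\mu(v)=0$ elsewhere. At an OR vertex let $left$ and $right$ lead to the two successors. At a guard let both lead to the single successor. The program consists of $R_2$ and the base clause $p(Y)\leftarrow K_w(Y)$.

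This program derives $p(\bot)$ but not $p(\top)$. At a guard it derives $p(v)$ iff $\lambda_v$ is false or $p(u)$ is derivable. At an OR vertex it derives $p(v)$ iff both $p(u)$ and $p(u')$ are derivable. By induction, it derives $p(v)$ iff $v$ has value 0. With Lemma 2, this is a reduction that complements all labels. ∎

### 3.4 One $n$-ary Recursive Clause

Cohen's Theorem 3 simulates deterministic machines with one clause of depth three and arity three. The classification needs the following sharper form.

**Theorem 5** $\mathrm{NBP}\trianglelefteq\mathrm{Det}[(\infty)]$.

**Proof:** Take a disjunctive network, and let $DB=\{p(\bot)\}$. For each input $x$ use a fresh copy of the vertices other than $\bot$, so that arcs may depend on $x$ without violating determinacy. The instance fact is $p(\rho)$ in this copy. The description defines functions $left$, $right$ and $step_{j,b}$ on the non-sink vertices.

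- At an OR vertex, $left$ and $right$ give the two successors.
- At a guard on an input bit, $left$ gives the successor if $\lambda_v$ is true under $x$.
- At a guard on key bit $j$, $step_{j,b}$ gives the successor if $\lambda_v$ is true when $w_j=b$.

All other values of these functions are $\bot$. The clause is

$$p(Y)\leftarrow left(Y,Z)\wedge p(Z)\wedge right(Y,Z')\wedge p(Z')\wedge\bigwedge_j\big(step_{j,w_j}(Y,Z_j)\wedge p(Z_j)\big).$$

It fails at $\top$, which has no arcs, and every call to $\bot$ succeeds. At an OR vertex the remaining calls go to both successors. At a guard there is a call to the successor when $\lambda_v$ is true, and otherwise all calls go to $\bot$. As in Theorem 4, $p(v)$ is derivable iff $v$ has value 0. ∎

### 3.5 One 2-Local Recursive Clause

**Theorem 6** $\mathrm{CIRCUIT}\trianglelefteq\mathrm{Local}_2[2]$ *and* $\mathrm{NBP}\trianglelefteq\mathrm{Local}_2[1]$.

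**Proof:** Use the standard labeling and the fact $p(\top)$. For a guard or OR vertex $v$, add $e(v,u)$ for every successor $u$, and add $e'(v,\top)$. For an AND of $u,u'$, add $e(v,u)$ and $e'(v,u')$. The clause

$$p(Y)\leftarrow K_w(Y)\wedge e(Y,Z)\wedge p(Z)\wedge e'(Y,Z')\wedge p(Z')$$

has two locales of size two. It derives $p(v)$ iff $\mu(v)$ is true and $p$ is derivable at some $e$-successor and at the $e'$-successor of $v$. By induction, $p(v)$ is derivable iff $v$ has value 1. In a disjunctive network $e'$ always leads to $\top$, so the last two literals can be deleted. ∎

## 4. Upper Bounds on the Difficulty of Learning

### 4.1 A Normal Form

Given an instance, put $E=DB\cup D$. Rename the constants of $E$ and $f$ injectively into $\{1,\dots,N\}$, where $N=a(2n+1)$. A *goal* is a ground $p$-atom over this set. The number $M$ of goals is polynomial in $n$. A goal is a *fact* if it lies in $E$. The *rank* of a derivable goal is the least height of a proof of it.

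The following lemma plays the role of the bottom clause of Cohen (1995a).

**Lemma 7** *From a determinate declaration one can compute polynomially many* tests *and* calls. *Given $E$, a test maps goals to truth values and a call maps goals to goals, both in polynomial time. Every depth-$d$ clause $C$ with $k$ recursive literals has a set of tests and a list of calls $c_1,\dots,c_k$, independent of $E$, with the following properties.*

1. *$C$ has a ground instance with head $u$ and all nonrecursive body literals in $E$ iff all its tests hold at $u$.*
2. *The recursive literals of any such instance are $c_1(u),\dots,c_k(u)$.*

When the tests hold, we say that $C$ is *enabled* at $u$.

**Proof:** Define *terms* inductively. Each argument position of $p$ is a term of height zero, and its value at $u$ is that argument of $u$. A compound term consists of a mode, one of its output positions, and a term for each of its input positions. Its value is the chosen output of the fact in $E$ with the given inputs. There is at most one such fact, and the value is undefined if there is none. The number $T_h$ of terms of height at most $h$ satisfies $T_{h+1}\le a+an(1+T_h)^a$, so $T_d$ is polynomial.

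A test is an equality between two head positions, or a declared predicate applied to terms of height at most $d$. A test of the second kind holds if all its terms are defined and the resulting atom is in $E$. A call is $p$ applied to such terms. We put $c(u)=u$ if one of its terms is undefined.

Assign each variable of $C$ the term describing its first occurrence. The tests of $C$ are the equalities forced by repeated head variables, together with its nonrecursive body literals with variables replaced by terms. Its calls are obtained from its recursive literals in the same way.

Since recursion is closed, every variable first occurs in the head or in a nonrecursive literal. By determinacy and induction along the body, a ground instance as in part 1 must give every variable the value of its term. The tests then hold, and part 2 follows. Conversely, if the tests hold, these values are all defined and give such an instance. ∎

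### 4.2 Determinate Programs of Every Shape

**Theorem 8** *Let $d\ge1$ and $a\ge2$. For every shape $\sigma=(k_1,k_2,\dots)$, the family $\mathrm{Det}[\sigma]$ is prediction-equivalent to the language shown below.*

| Shape | Equivalent language |
|---|---|
| $(k)$ with $k$ finite, or a finite sequence of zeros | MONOMIAL |
| $k_1=1$ and $k_2=0$, or the infinite sequence of zeros | DNF |
| $k_1=k_2=1$, or $k_1\ge2$ and $k_2=0$, or $(\infty)$ | NBP |
| $k_1\ge2$ and $k_2\ge1$ | CIRCUIT |

**Proof:** The rows cover all shapes. Theorems 3–5 give the lower bounds in the last two rows. With one unary predicate for each boolean literal, a base clause expresses any monomial, and a set of base clauses expresses any DNF.

The remaining lower bound, for $(1,0)$, is Cohen's Theorem 5, which takes the following form here. Pad the DNF to $n$ terms, and let $left$ be the successor relation on $1,\dots,n$. Describe $x$ by all facts $lit_{i,\lambda}(j)$ except those with $i=j$ and $\lambda$ false. Let the base clause conjoin $lit_{i,\lambda}(Y)$ over all $i$ and all literals $\lambda$ of term $i$. It succeeds at $j$ iff term $j$ is true. Together with $R_1$, it therefore derives $p(1)$ iff the DNF is true.

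We turn to the upper bounds. In each case the instance mapping computes polynomially many boolean variables that do not depend on the target.

*One clause with at most $k$ calls, $k$ finite.* There are polynomially many lists $\mathbf c$ of at most $k$ calls. Let $W_{\mathbf c}$ be the set of goals reachable from $f$ by calls in $\mathbf c$ along paths that contain no fact. A clause with calls $\mathbf c$ derives $f$ iff the call graph on $W_{\mathbf c}$ is acyclic and the clause is enabled throughout $W_{\mathbf c}$. Indeed, if $f$ is derivable, then every goal of $W_{\mathbf c}$ must be derived by the clause, and rank decreases along every arc. The converse follows by induction on the acyclic graph. So the target is a monomial in the variables "$W_{\mathbf c}$ is acyclic" and "test $T$ holds throughout $W_{\mathbf c}$".

*At most $m$ base clauses, $m$ finite.* The target is a DNF with at most $m+1$ terms in the variables "$f$ is a fact" and "$T$ holds at $f$". By distributivity it is a conjunction of disjunctions of at most $m+1$ variables. Taking these disjunctions as new variables makes it a monomial.

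*At most one recursive clause, which is linear.* Let $c$ be its call. A shortest proof applies this clause $h<M$ times and ends with a fact or a base clause. For each $h$ and each ending, success is a conjunction of variables "$T$ holds at $c^i(f)$" and "$c^i(f)$ is a fact". Over all calls, tests and $i<M$ there are polynomially many such variables. So the target is a DNF of polynomial size.

In the remaining cases the variables are "$f=u$", "$u$ is a fact", "$T$ holds at $u$" and "$c(u)=v$".

*All clauses have at most one call.* Build an NBP whose vertices are the goals, a start and a target. Label the edge from the start to $u$ by "$f=u$". Label the edge from $u$ to $v$ by "some recursive clause is enabled at $u$ and its call sends $u$ to $v$". Label the edge from $u$ to the target by "$u$ is a fact or some base clause is enabled at $u$". These labels are formulas of polynomial size, and accepting paths correspond to proofs.

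*At most one recursive clause $C$, with any number of calls.* If there is no such clause, regard $C$ as never enabled. Call a goal *open* if it is not a fact and no base clause is enabled at it. We claim that $f$ is underivable iff there is a sequence $f=u_0,\dots,u_h$ of open goals, with $h\le M$, such that

- each $u_{i+1}$ is obtained from $u_i$ by a call of $C$, and
- either $h=M$ or $C$ is not enabled at $u_h$.

An underivable goal is open, and if $C$ is enabled at it, then one of its calls is underivable. Iterating this observation produces the sequence. Conversely, at a derivable open goal $C$ is enabled and all its calls are derivable with smaller rank. So if $f$ is derivable, $C$ is enabled along any such sequence and the $u_i$ are distinct. This excludes both endings and proves the claim.

An NBP with vertices $(u,i)$, for $i\le M$, can guess the sequence, checking each step with a formula of polynomial size. It computes the complement of the target.

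*Arbitrary shapes.* The derivable goals are found by $M$ rounds of applying all clauses at all goals. This computation is a circuit of polynomial size. ∎

### 4.3 Depth, Arity and Locality

The depth, arity and locality used in the two-clause and local constructions cannot be reduced.

**Theorem 9** *Let $\sigma$ be a finite shape with finite entries. If $d=0$ or $a\le1$, then $\mathrm{Det}[\sigma]$ is predictable.*

**Proof:** If $d=0$, every goal in a proof is built from the arguments of $f$. If $a\le1$, every term is either the head argument or independent of the goal, so a proof contains at most $1+\sum_i k_i$ distinct goals. In both cases a derivable $f$ has a proof of bounded height.

There are boundedly many trees of that height labeled by the clauses of the target, with some leaves marked as facts. Each tree gives a proof iff a conjunction of variables "$T$ holds at $c_j(\cdots c_1(f))$" and "$c_j(\cdots c_1(f))$ is a fact" is true. Since $j$ is bounded, there are polynomially many such variables. The target is thus a DNF with boundedly many terms, which reduces to a monomial as before. ∎

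**Theorem 10** *Let $a\ge2$, and let $L$ and $k\ge1$ be constants. If $L\le1$, then $\mathrm{Local}_L[k]$ is predictable. If $L\ge2$, then $\mathrm{Local}_L[1]\equiv\mathrm{NBP}$, and $\mathrm{Local}_L[k]\equiv\mathrm{CIRCUIT}$ for $k\ge2$.*

**Proof:** Suppose $L\le1$. A free variable of a recursive literal would also occur in an earlier literal, so recursive literals contain only head variables. Every other literal, with its free variables existentially quantified, can serve as a test. Up to renaming there are polynomially many of these. So the conclusion of Lemma 7 holds, and the one-clause case of Theorem 8 applies.

Suppose $L\ge2$. Theorem 6 gives the lower bounds. Distinct locales share no free variable, and each locale has at most $N^{aL}$ assignments. Hence one application of the clause at a given goal is described by a polynomial-size formula in the facts of $E$ and the previously derived goals. Iterating $M$ times gives a circuit.

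If $k=1$, the existence of a ground instance with head $u$, recursive literal $v$ and all other literals in $E$ is likewise a polynomial-size formula. These formulas label the edges of an NBP as in Theorem 8. ∎

## 5. Optimal Lower Bounds for Short Programs

The programs of Section 3 have few clauses but many literals. In practice the target is often much smaller than the database, so one might hope for an efficient learner when the length $t$ is small. We now show that no such learner exists if there is an exponentially hard one-way function.

Let $\varphi:\{0,1\}^\kappa\to\{0,1\}^{\mathrm{poly}(\kappa)}$ be computable in polynomial time. Say that $\varphi$ has *hardness* $H$ if, for all large $\kappa$, no randomized circuit of size at most $H(\kappa)$ finds a preimage of $\varphi(X)$, for uniform $X$, with probability at least $1/H(\kappa)$. A circuit with constant output shows that $H(\kappa)\le2^\kappa$.

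A *solver* for a set of concepts is a randomized circuit that receives $m$ labeled examples and one further instance, all drawn independently from one distribution. It must output the last label with probability at least $4/5$, for every concept and distribution. Size includes inputs, so $m$ is at most the size.

**Theorem 11** *There is an absolute constant $c>0$ with the following property. Let $\varphi$ have hardness $H(\kappa)=\kappa^{\omega(1)}$. Then there is $\gamma>0$ such that, for all large $n$ and all $8\le t\le n^\gamma$, there are a database and a declaration of size at most $n$ for which every solver for the programs of length at most $t$ in $\mathrm{Det}[(2,1)]$, on instances of size at most $n$, has size at least*

$$H\Big((t-7)\big\lfloor\tfrac12\log n\big\rfloor\Big)^{c}.$$

*Here $d=1$ and $a=2$. The same bound holds for $\mathrm{Local}_2[2]$.*

A program of length $t$ holds only $O(t\log n)$ bits. We therefore need a hard concept class whose key is no longer than the input of $\varphi$. The usual route through pseudorandom functions lengthens the key too much. Instead we use a generator that is secure only on a special set of seeds, and let the examples carry encrypted fresh seeds from that set.

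We use two standard results. All linear algebra is over $\mathbb F_2$.

- *Goldreich and Levin (1989).* Let $X\in\{0,1\}^\kappa$ and $Z$ be jointly distributed, and let $R$ be uniform and independent of them. Suppose a circuit of size $s$ computes $\langle R,X\rangle$ from $(Z,R)$ with probability at least $\frac12+\zeta$. Then a randomized circuit of size $(s\kappa/\zeta)^{O(1)}$ computes $X$ from $Z$ with probability at least $(\zeta/\kappa)^{O(1)}$. The exponents are absolute.
- *The leftover hash lemma* (Håstad et al., 1999). Suppose $Y$ takes each value with probability at most $\beta$, and $A$ is an independent uniform matrix with $e$ rows. Then $(A,AY)$ is within statistical distance $\sqrt{2^e\beta}$ of uniform.

The first lemma is a quantitative version of the conditionally secure generator of Liu and Pass (2020). We write $H$ for $H(\kappa)$, and $U$ for an independent uniform string of the appropriate length.

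**Lemma 12** *There is an absolute constant $\alpha\in(0,1/4)$ with the following property. For all large $\kappa$ there are a nonempty set $S\subseteq\{0,1\}^\kappa$ and a random function $G:\{0,1\}^\kappa\to\{0,1\}^{\kappa+1}$, with description length and evaluation time $\kappa^{O(1)}$, such that no circuit of size $H^\alpha$ distinguishes $(G,G(X))$ from $(G,U)$ with advantage $H^{-\alpha}$. Here $X$ is uniform on $S$ and independent of $G$.*

**Proof of lemma:** For some $j\in\{0,\dots,\kappa\}$, the set

$$S=\{z: 2^{j-1}<|\varphi^{-1}(\varphi(z))|\le2^j\}$$

has at least $2^\kappa/(\kappa+1)$ elements. Put $r=\lfloor\frac12\log H\rfloor$ and $b=\min(j+r,\kappa+1)$. Choose uniform matrices $A$ and $B$ with $\kappa+1-b$ and $b$ rows respectively, and let

$$G(z)=(A\varphi(z),\,Bz).$$

First suppose that a circuit of size $H^{2\alpha}$ distinguishes $(B,\varphi(X),BX)$ from $(B,\varphi(X),U)$ with advantage $H^{-\alpha}/2$. By the next-bit hybrid argument, there is $i<b$ such that bit $i+1$ of $BX$ can be predicted with advantage $H^{-\alpha}/(2b)$ from $B$, $\varphi(X)$ and the first $i$ bits.

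Apply the Goldreich–Levin theorem, with $R$ equal to row $i+1$ of $B$. It recovers $X$ from $\varphi(X)$, the other rows and the first $i$ bits, with probability $\eta\ge(\kappa H^\alpha)^{-O(1)}$. Now choose those rows at random and guess the $i$ bits. This gives a circuit $I$ of size $(\kappa H^\alpha)^{O(1)}$ with

$$\Pr[I(\varphi(X))=X]\ge2^{-i}\eta.$$

Given $\varphi(X)$ and the coins of $I$, the string $X$ is uniform among more than $2^{j-1}$ preimages. So $I$ finds some preimage with probability at least $2^{j-1-i}\eta\ge2^{-r}\eta$. On a uniform input from $\{0,1\}^\kappa$ it succeeds with probability at least $H^{-1/2}\eta/(\kappa+1)$. Since $H$ is superpolynomial, this contradicts the hardness of $\varphi$ when $\alpha$ is a small enough absolute constant.

It follows that circuits of size $H^\alpha$ have advantage less than $H^{-\alpha}/2$ in distinguishing $(G,G(X))$ from $(G,(A\varphi(X),U))$. If $b=\kappa+1$, we are done.

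Otherwise $A$ has $\kappa+1-j-r$ rows, and $\varphi(X)$ takes each value with probability at most $(\kappa+1)2^{j-\kappa}$. By the leftover hash lemma, replacing $A\varphi(X)$ by a uniform string changes the distribution by at most $\sqrt{2(\kappa+1)2^{-r}}$. This is less than $H^{-\alpha}/2$ for large $\kappa$. ∎

We may be unable to recognize or sample $S$ efficiently, and the output of $G$ need not contain a new seed in $S$. The next proof needs neither property, because a solver must work for every distribution.

**Lemma 13** *For all large $\kappa$ there is a circuit $g(w,x)$ of size $\kappa^{O(1)}$, with $w\in\{0,1\}^\kappa$, such that every solver for the concepts $g(w,\cdot)$ has size greater than $H^{\alpha/3}/40$.*

**Proof of lemma:** Take a complete binary tree of height $h=\lfloor\frac\alpha3\log H\rfloor\le\kappa$. Put $L_v=2\kappa$ at each internal node $v$, and $L_v=1$ at each leaf. Independently choose $G$, a uniform label $y_v\in\{0,1\}$ for every leaf, and seeds $z_{v,1},\dots,z_{v,L_v}$ uniform on $S$ for every node.

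The *payload* $\pi_v\in\{0,1\}^{L_v}$ of a leaf is its label. The payload of an internal node is the concatenation of the first seeds of its two children. With $z_{v,L_v+1}=0^\kappa$, define the *records*

$$\Gamma_{v,i}=G(z_{v,i})\oplus\big(z_{v,i+1},\,\pi_v[i]\big),\qquad 1\le i\le L_v.$$

There are $Q\le2^h(2\kappa+1)$ records in all.

The instance $x_v$ of a leaf $v$ consists of $G$, the address of $v$, and the records of the nodes on its path. From $z_{u,i}$ and $\Gamma_{u,i}$ one computes $z_{u,i+1}$ and $\pi_u[i]$. The first seed of a node therefore reveals its whole payload. Let $g(w,x)$ perform this decoding along the path, treating $w$ as the first seed of the root. It has size $\kappa^{O(1)}$, and for the correct $w$ it satisfies $g(w,x_v)=y_v$ at every leaf.

Suppose there is a solver of size $s\le H^{\alpha/3}/40\le2^h/20$. Consider the following experiment on $G$, the records and the labels. Draw $m+1$ independent uniform leaves, give the solver their instances and the first $m$ labels, and accept if it predicts the last label. The experiment has a circuit of size $s2^h\kappa^{O(1)}\le2^{2h}\kappa^{O(1)}$.

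For every outcome of the construction, the examples are labeled by one concept $g(w,\cdot)$. So the experiment accepts with probability at least $4/5$. Now suppose all records are replaced by independent uniform strings. Then the last label is independent of the solver's input unless its leaf was drawn earlier. So the experiment accepts with probability at most $\frac12+m/2^h\le\frac{11}{20}$.

Order the pairs $(v,i)$ with parents before children, and by increasing $i$ within a node. Replace the records by uniform strings one at a time in this order. The replacement of some $\Gamma_{v,i}$ changes the acceptance probability by at least $1/(4Q)$.

Apart from the term $G(z_{v,i})$, the seed $z_{v,i}$ occurs only in earlier records, and these have already been replaced. By averaging, fix the earlier records, the later seeds and the labels so that the gap is preserved. All of these are independent of $G$ and $z_{v,i}$.

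Given a challenge $(G,W)$, put $\Gamma_{v,i}=W\oplus(z_{v,i+1},\pi_v[i])$, compute the later records from $G$ and the fixed values, and run the experiment. This distinguishes $W=G(X)$ from $W=U$. Its size is $2^{2h}\kappa^{O(1)}\le H^\alpha$, and its advantage is at least $1/(4Q)\ge H^{-\alpha}$. This contradicts Lemma 12. ∎

**Proof of Theorem 11:** Put $q=t-7$, $\ell=\lfloor\frac12\log n\rfloor$ and $\kappa=q\ell$. Note that $\kappa$ tends to infinity with $n$. Convert the circuit of Lemma 13 to a network, and apply the construction of Theorem 3 with $q$ blocks of $\ell$ bits.

The program $\{C_w,R_2\}$ has length $q+7=t$. The database and declaration have size at most $2^\ell\kappa^{O(1)}$, and the instances have size $\kappa^{O(1)}$. All these sizes are at most $n$ if $t\le n^\gamma$, $\gamma$ is small and $n$ is large.

The instance mapping has circuits of size $\kappa^{O(1)}$. So a solver of size $s$ for the programs gives a solver of size $s\kappa^{O(1)}$ for the concepts $g(w,\cdot)$. Since $H$ is superpolynomial, Lemma 13 gives $s\ge H^{\alpha/4}$. For local clauses, use the construction of Theorem 6, whose clause has length $q+5$. ∎

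**Corollary 14** *Suppose some one-way function has hardness $2^{\Omega(\kappa)}$. Then there are constants $t_0$ and $\gamma>0$ such that, for $t_0\le t\le n^\gamma$ and $\epsilon=\delta=1/10$, the time needed to learn the programs of length at most $t$ in $\mathrm{Det}[(2,1)]$ or $\mathrm{Local}_2[2]$ is $n^{\Theta(t)}$. Hence these families are predictable under a length bound $t(n)$ if and only if $t(n)$ is bounded.*

**Proof:** A learner with training and evaluation time $T$ gives a solver of size $(T+n)^{O(1)}$, since $0.9^2>4/5$. Theorem 11 bounds this size below by $n^{\Omega(t)}$. So $T\ge n^{\Omega(t)}$ once $t\ge t_0$.

Conversely, up to renaming of variables there are $n^{O(t)}$ candidate programs, and each can be evaluated in polynomial time. Search for one that is consistent with $O(t\log n)$ examples. By a union bound, with probability at least $9/10$ every consistent candidate has error at most $1/10$. ∎

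## 6. Related Work

The closest work is Cohen (1995b), whose Theorems 2, 3, 4 and 6 are strengthened here. The conjunction $K_w$ adapts his predicates that succeed everywhere except at one designated value. The first two rows of Theorem 8 are essentially known (Džeroski, Muggleton, & Russell, 1992; Cohen, 1995a, 1995b), and are proved here for completeness.

Cohen's Corollary 10 and summary tables list two linear recursive clauses as equivalent to DNF. The upper bound behind that entry, his Theorem 7, assumes proofs of logarithmic depth. By Theorem 3, a reduction to DNF without this assumption would reduce all nondeterministic branching programs to DNF. We know of no such reduction.

Cohen's reductions from DNF now yield conditional hardness, because DNF has been proved hard under assumptions about random $k$-SAT (Daniely & Shalev-Shwartz, 2016), local pseudorandom generators (Daniely & Vardi, 2021), and learning with errors (Vardi, 2026). The last paper needs hardness $2^{\kappa^\beta}$ in dimension $\kappa$ for some $\beta>1/2$, and it surveys further results. Theorem 3 subsumes all such consequences for the unpredictability of shape $(2,1)$: any assumption that makes some efficiently evaluable language unpredictable makes this family unpredictable too. The exponents in Vardi's time bounds are at most logarithmic in the size of the DNF, while ours is linear in the length of the program. His encoding, like ours, uses one attribute name to select a whole block of the key.

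The connection of linear recursion with reachability, and of nonlinear recursion with polynomial-time completeness, is classical for the *evaluation* of Datalog (Cook, 1974; Ullman & Van Gelder, 1988). Hardness of evaluation does not by itself give hardness of learning. A single determinate clause can already follow a path supplied in the instance, and yet is learnable.

Lemma 12 follows Liu and Pass (2020), who build on earlier generators from regular one-way functions. Lemma 13 combines the tree of Goldreich, Goldwasser and Micali (1986), the familiar practice of encrypting fresh keys under old ones, and Kearns and Valiant's (1994) idea of placing auxiliary information in the examples. What it adds is that the key length is preserved exactly, for an arbitrary one-way function. By comparison, the generator of Haitner, Harnik and Reingold (2006) uses a seed of quadratic length to retain exponential hardness.

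## 7. Summary

Table 1 compares our results with those of Cohen (1995b).

| Programs | Cohen (1995b) | This paper |
|---|---|---|
| Linear clause and base clause | equivalent to DNF | unchanged |
| Two linear clauses | DNF-hard | equivalent to NBP |
| Binary clause and base clause | DNF-hard | equivalent to NBP |
| Binary clause and linear clause | DNF-hard | equivalent to CIRCUIT |
| Any number of linear clauses | cryptographically hard | equivalent to two linear clauses |
| One clause, any number of calls | hard at depth 3, arity 3 | equivalent to NBP at depth 1, arity 2 |
| One local linear clause | hard at locality 3 | equivalent to NBP at locality 2 |
| One local binary clause | hard at locality 3 | equivalent to CIRCUIT at locality 2 |

Table 1: Old and new results. The first six rows concern determinate programs.

The equivalences are unconditional. The NBP entries are unpredictable under the number-theoretic assumption, and the CIRCUIT entries are unpredictable if any one-way function exists. The CIRCUIT entries also satisfy the bound $n^{\Theta(t)}$ of Corollary 14, under its stronger assumption.

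## 8. Conclusions

For determinate programs with recursion and at least two clauses, the difficulty of prediction is fixed by the two clauses with the most recursive calls. Three calls shared between two clauses already give the full difficulty of circuits. Restricting the length of such programs helps only as much as it helps exhaustive search, provided exponentially hard one-way functions exist.

Two questions remain. We do not know whether the NBP families are hard under arbitrary one-way functions, or whether a linear clause with a base clause is hard under the factoring assumption. By Theorem 8, these are exactly the corresponding questions for branching programs and for DNF.
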